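# Exact graph recovery by hold-out tuning of the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Résumé –** Nous étudions l'effet du critère de validation sur le graphe sélectionné par le Graphical Lasso. La vraisemblance produit de l'ordre de $p\log p$ fausses arêtes, tandis que l'erreur de reconstruction peut retrouver exactement le graphe lorsque $\sqrt{n\log n}\ll p\ll n$. Nous calculons la probabilité limite de cet événement.

**Abstract –** We study how the validation criterion determines the graph selected by the Graphical Lasso, for sparse irrepresentable Gaussian models with $p$ variables, $n$ training points and a test set of comparable size. The held-out likelihood selects of the order of $p\log p$ false edges when $p\log p\ll n$. Under a sign condition on the Jacobian of the solution, the held-out reconstruction error instead recovers the graph exactly when $\sqrt{n\log n}\ll p\ll n$. We compute the limiting probability of recovery across the transition at $\sqrt{n\log n}$. It decreases when the test set grows.

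## 1 Introduction

The Graphical Lasso (GLASSO) [2] estimates a sparse precision matrix from the empirical covariance $S\in\mathbb R^{p\times p}$ of $n$ training points as

$$\hat\Theta(\lambda)=\operatorname*{argmin}_{\Theta\succ0}\ -\log\det\Theta+\langle S,\Theta\rangle+\lambda\|\Theta\|_1 .\tag{1}$$

Pouliquen, Gonçalves, Massias and Vayer [1] compute the Jacobian of $\lambda\mapsto\hat\Theta(\lambda)$ in order to solve the bilevel problem

$$\hat\lambda\in\operatorname*{argmin}_{\lambda\ge0}\ \{\mathcal L(\lambda)\triangleq\mathcal C(\hat\Theta(\lambda))\}.\tag{2}$$

They name two criteria, both built on the empirical covariance $T$ of $m$ held-out points. Up to a monotone transformation, these are

$$\mathcal C_{\rm lik}(\Theta)=-\log\det\Theta+\langle T,\Theta\rangle,\qquad \mathcal C_{\rm rec}(\Theta)=\tfrac12\|\Theta T-\mathrm{Id}\|_F^2 .$$

They use the first, and leave open how the criterion affects sparsity.

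We ask whether either criterion makes (2) select exactly the true graph. One would expect not. With infinite test data both criteria are minimized at the true precision matrix, and tuning for accuracy is known to select too many variables. However, if $\Sigma$ is the true covariance,

$$\mathbb E\|\Theta T-\mathrm{Id}\|_F^2=\|\Theta\Sigma-\mathrm{Id}\|_F^2+\frac{\|\Theta\Sigma\|_F^2}{m}+\frac{\operatorname{tr}\Sigma}{m}\operatorname{tr}(\Theta\Sigma\Theta).$$

The last term is a hidden ridge penalty of size $p/m$. It attracts $\hat\lambda$ to

$$\lambda^\star=-\frac{\operatorname{tr}\Sigma}{m}\cdot\frac{\operatorname{tr}J}{\|J\Sigma\|_F^2},\tag{3}$$

where $J$ is the Jacobian formula of [1] evaluated at the true precision matrix. In high enough dimension, $\lambda^\star$ exceeds the noise level.

Our main result, Theorem 9, states that $\mathcal C_{\rm rec}$ recovers the graph with probability $e^{-\nu(\lambda^\star)}+o(1)$, where $\nu$ is an explicit sum of Gaussian tails. When $\operatorname{tr}J$ is of order $-p$, which includes diagonally dominant models, this and Proposition 10 give three regimes:

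| Dimension | Graph selected by $\mathcal C_{\rm rec}$ |
|---|---|
| $p\le c\sqrt{n\log n}$ | has false edges |
| $C\sqrt{n\log n}\le p\le cn$ | is the true graph |
| $Cn\le p\le e^{o(n)}$ | is empty |

By contrast, Theorem 11 shows that $\mathcal C_{\rm lik}$ selects of the order of $p\log p$ false edges when $p\log p=o(n)$. These statements concern global minimizers of the non-convex problem (2). The main difficulty is therefore to control $\mathcal L$ below the noise level, where the support of $\hat\Theta(\lambda)$ is large and unknown. Sections 2 and 3 analyze the inner and outer problems, Sections 4 and 5 treat the two criteria, and Section 6 gives examples.

**Related work.** Tuning for prediction is known to be inconsistent for Lasso variable selection and neighborhood selection [3, 4, 5]. Known remedies let the test fraction tend to one [6], use an information criterion [7], or correct the cross-validated graph afterwards [8]. The positive results of [9, 10] on plain validation concern estimation error. To our knowledge, exact recovery by an uncorrected hold-out with a fixed split ratio is new for the GLASSO, as is the exact order of its number of false edges under $\mathcal C_{\rm lik}$.

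Several ingredients are classical. The Wishart moment displayed above is the one that drives linear shrinkage [11]. Proposition 2 is the primal-dual witness of Ravikumar et al. [12], who prove recovery for a theoretically prescribed $\lambda$. Proposition 3(i) is a relative of the limit law for the largest sample correlation [14], and uses Berman's comparison method [15]. Approximating the inverse of a sparse matrix by polynomials goes back to [13].

**Notation.** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The matrix $A_{\mathcal A}$ is $A$ with the entries outside $\mathcal A$ set to zero, and $\odot$ is the Hadamard product. The standard Gaussian upper tail is $\Psi$.

We consider sequences of models with $p\to\infty$, and "w.h.p." means with probability tending to one. Unless stated otherwise, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameter $\kappa$ below. We set

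$$\varepsilon=\sqrt{\frac{\log p}{n}},\qquad h=\frac{\varepsilon}{\log p},\qquad s=\sqrt p\,\varepsilon,\qquad \eta=\sqrt{\frac pn},\qquad y=\frac{\operatorname{tr}\Sigma}{m}.$$

Note that $\varepsilon h=1/n$.

## 2 The inner problem

The $n+m$ data points are i.i.d. $\mathcal N(0,\Sigma)$. Let $\Theta^\star=\Sigma^{-1}$, let $\mathcal S$ be its support (diagonal included), and let $\sigma=\operatorname{sign}\Theta^\star$. A *non-edge* is a pair $e=(i,j)\notin\mathcal S$ with $i<j$. It is a *false edge* of $\hat\Theta$ if $\hat\Theta_e\ne0$.

Let $K=\Sigma\otimes\Sigma$, acting on matrices by $KX=\Sigma X\Sigma$. Let $Q$ be the operator that restricts a matrix to $\mathcal S$, applies $(K_{\mathcal S,\mathcal S})^{-1}$, and pads with zeros. We define

$$J=-Q\sigma,\qquad M=-KJ .$$

Thus $J$ is the formula of [1, Prop. 3] with $\Theta^\star$ in place of $\hat\Theta(\lambda)$. The following assumption holds throughout.

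**Assumption 1.** *For a fixed $\kappa\ge1$:*

1. *Each row of $\Theta^\star$ has at most $\kappa$ non-zero entries, with absolute values in $[1/\kappa,\kappa]$.*
2. *The absolute row sums of $\Sigma$ and of $(K_{\mathcal S,\mathcal S})^{-1}$ are at most $\kappa$.*
3. *$|M_e|\le1-1/\kappa$ for every non-edge $e$.*
4. *$1/\kappa\le m/n\le\kappa$.*

Item 3 is the signed irrepresentability condition. It is implied by the incoherence condition of [12], and it is a population version of the non-degeneracy assumed in [1]. The spectra of $\Sigma$ and $K$ lie in $[c,C]$, so that

$$a\triangleq\|J\Sigma\|_F^2\asymp p,\qquad b\triangleq-\langle\sigma,J\rangle\asymp p,\qquad y\asymp\eta^2 .$$

Except in Proposition 10, we also assume $p\le c_0n$, for a small constant $c_0(\kappa)$ fixed in Section 3. In particular $\varepsilon^2=o(h)$.

**Probabilistic tools.** Write $\zeta=S-\Sigma$ and $\xi=T-\Sigma$. Standard concentration [16] gives, w.h.p.,

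$$\|\zeta\|_\infty+\|\xi\|_\infty\le C\varepsilon,\qquad\|\zeta\|_{\rm op}+\|\xi\|_{\rm op}\le C\eta .\tag{4}$$

We work on this event, on which $S$ and $T$ have spectra in $[c,C]$. All fixed moments of $\|S\|_{\rm op}$ and $\|T\|_{\rm op}$ are bounded. The Gaussian Poincaré inequality [17] and the chain rule give

$$\operatorname{Var}f(S)\le \frac{4\|\Sigma\|_{\rm op}}n\,\mathbb E\big[\|S\|_{\rm op}\|\nabla f(S)\|_F^2\big]\tag{5}$$

for locally Lipschitz $f$, and likewise for $T$. A polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)^2\|f\|_{L^2}$ for $q\ge2$ [18, Thm. 5.10].

Finally, let $G$ be $n^{-1/2}$ times a sum of $n$ i.i.d. centered vectors of dimension at most $n^2$, whose coordinates have variance at least $c$ and sub-exponential norm at most $C$. We use three facts about $G$.

- Bernstein's inequality [16] gives $\mathbb P(|G_j|>u)\le2e^{-c\min(u^2,u\sqrt n)}$.
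- Cramér's theorem [19] gives $\mathbb P(G_j>u\sqrt{\operatorname{Var}G_j})=(1+o(1))\Psi(u)$, uniformly in $j$ and in $0\le u\le Cn^{1/7}$.
- By [20, Prop. 2.1], $G$ and the centered Gaussian vector with the same covariance give every hyperrectangle the same probability, up to $C(\log^7n/n)^{1/6}$.

**The path on the true support.** With $\hat W=\hat\Theta^{-1}$, the solution of (1) is characterized by

$$\hat W-S\in\lambda\,\partial\|\cdot\|_1(\hat\Theta).\tag{6}$$

We record two consequences:

$$\begin{gathered}\langle S,\hat\Theta\rangle+\lambda\|\hat\Theta\|_1=p,\\ \|\hat\Theta(\lambda)-\hat\Theta(\lambda')\|_F\le p\,\|\hat\Theta(\lambda)\|_{\rm op}\|\hat\Theta(\lambda')\|_{\rm op}\,|\lambda-\lambda'|.\end{gathered}\tag{7}$$

The first follows by pairing (6) with $\hat\Theta$. For the second, let $D=\hat\Theta(\lambda)-\hat\Theta(\lambda')$. Adding the two subgradient inequalities gives $\operatorname{tr}(\hat W(\lambda')D\hat W(\lambda)D)\le|\lambda-\lambda'|\,\|D\|_1$, and $\|D\|_1\le p\|D\|_F$.

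**Proposition 2.** *There is a constant $\lambda_0>0$ such that, w.h.p., there is a $C^1$ path $\bar\Theta(\lambda)=\Theta^\star+X(\lambda)$, $0\le\lambda\le\lambda_0$, with the following properties. It has sign pattern $\sigma$ and spectrum in $[c,C]$. With $\bar W=\bar\Theta^{-1}$, the residual $U=\bar W-S$ equals $\lambda\sigma$ on $\mathcal S$. With $Z=KQ\zeta-\zeta$, entrywise,*

$$\begin{aligned}X&=\lambda J-Q\zeta+O((\lambda+\varepsilon)^2),&\qquad X'&=J+O(\lambda+\varepsilon),\\ U&=\lambda M+Z+O((\lambda+\varepsilon)^2),& U'&=M+O(\lambda+\varepsilon).\end{aligned}\tag{8}$$

*Proof.* For symmetric $X$ supported on $\mathcal S$ with $\|X\|_\infty$ small, set

$$R(X)=(\Theta^\star+X)^{-1}-\Sigma+KX=\sum_{k\ge2}(-\Sigma X)^k\Sigma .$$

The maximum absolute row sum is submultiplicative. Hence $\|R(X)\|_\infty\le C\|X\|_\infty^2$, and $\|\mathrm dR(X)[H]\|_\infty\le C\|X\|_\infty\|H\|_\infty$ for $H$ supported on $\mathcal S$.

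The equation $U_{\mathcal S}=\lambda\sigma$ reads $X=Q(R(X)-\zeta-\lambda\sigma)$. Both $K$ and $Q$ are bounded for $\|\cdot\|_\infty$. For small $\lambda_0$, the right-hand side is therefore a $\frac12$-contraction of a small fixed ball, and its fixed point satisfies $\|X\|_\infty\le C(\lambda+\varepsilon)$. This gives the signs and the spectrum.

By the implicit function theorem, $X$ is $C^1$ and $X'=J+Q\,\mathrm dR(X)[X']$. Together with $U=-KX+R(X)-\zeta$, these equations give (8). ∎

Decreasing $\lambda_0$ if needed, $|U_e'|\le1-1/(2\kappa)$ for every non-edge. Thus $|U_e(\lambda)|-\lambda$ decreases at a rate between $1/(2\kappa)$ and $2$, and vanishes at a unique point $t_e\in[0,C\varepsilon]$. Let $\lambda_c=\max_et_e$.

The matrix $\bar\Theta(\lambda)$ is the unique minimizer of the objective in (1) among matrices supported on $\mathcal S$. It satisfies (6) if and only if $\lambda\ge\lambda_c$. Consequently,

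$$\begin{cases}\hat\Theta(\lambda)=\bar\Theta(\lambda)&\text{for }\lambda_c\le\lambda\le\lambda_0,\\ \hat\Theta(\lambda)\text{ has a false edge}&\text{for }\lambda<\lambda_c.\end{cases}\tag{9}$$

We measure the violation of (6) by the matrix $r(\lambda)=(|U(\lambda)|-\lambda)_+$ and by $\rho(\lambda)=\|r(\lambda)\|_F$. The entries of $r$ are non-increasing in $\lambda$, vanish on $\mathcal S$, and satisfy $r_e(\lambda)\asymp(t_e-\lambda)_+$.

**The noise level.** For a non-edge $e=(i,j)$, let $E_e$ have entries $1/2$ at $(i,j)$ and $(j,i)$, and zeros elsewhere. Since $QKQ=Q$,

$$n\operatorname{Cov}(Z_e,Z_f)=2\langle E_e,(K-KQK)E_f\rangle .$$

This covariance matrix has bounded absolute row sums. Its spectrum lies in $[c,C]$, because it comes from a Schur complement of $K$. We denote its diagonal entries by $\tau_e^2$, and define the decreasing function

$$\nu(\lambda)=\sum_{e}\left[\Psi\Big(\frac{\sqrt n\,\lambda(1-M_e)}{\tau_e}\Big)+\Psi\Big(\frac{\sqrt n\,\lambda(1+M_e)}{\tau_e}\Big)\right],\qquad\lambda\in\mathbb R.\tag{10}$$

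There are $\asymp p^2$ non-edges, so $1/p\le\nu(\lambda)\le p^{3/2}$ forces $\lambda\asymp\varepsilon$. The bounds $u\le-\Psi'(u)/\Psi(u)\le u+1$ for $u\ge0$ give

$$-(\log\nu)'(\lambda)\asymp n\lambda\qquad\text{for }\lambda\ge n^{-1/2}.\tag{11}$$

For $\lambda\asymp\varepsilon$, this slope is of order $1/h$.

**Proposition 3.**

*(i) For deterministic sequences $\lambda\in\mathbb R$ and $\delta=o(h)$, we have $\mathbb P(\lambda_c\le\lambda+\delta)=e^{-\nu(\lambda)}+o(1)$.*

*(ii) W.h.p., $\rho(\lambda)^2\asymp h^2\nu(\lambda)$ for all $\lambda$ such that $p^{1/4}\le\nu(\lambda)\le p^{3/2}$.*

*Proof.* The zero of $\lambda\mapsto|\lambda M_e+Z_e|-\lambda$ is

$$\tilde t_e=\max\Big\{\frac{Z_e}{1-M_e},\ \frac{-Z_e}{1+M_e}\Big\}.$$

By (8), $|t_e-\tilde t_e|\le C\varepsilon^2=o(h)$.

(i) By monotonicity and a subsequence argument, we may assume that $\nu(\lambda)\to t\in(0,\infty)$. By (11), shifting $\lambda$ by $o(h)$ preserves this limit. It is thus enough to prove that $\mathbb P(\max_e\tilde t_e\le\lambda)\to e^{-t}$. This event is a hyperrectangle for $Z$, so by [20] we may take $Z$ Gaussian.

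The correlations $\gamma_{ef}$ of $Z$ have bounded absolute row sums, and $|\gamma_{ef}|\le\gamma$ for $e\ne f$ and a constant $\gamma<1$. Interpolate linearly between the correlation matrix and the identity. The derivative of a Gaussian density in $\gamma_{ef}$ equals its mixed second derivative in the coordinates $e,f$. Hence the derivative of our probability in $\gamma_{ef}$ is bounded by the sum of the bivariate densities at four corners.

Let $u_e=\sqrt n\,\lambda(1-|M_e|)/\tau_e$. The total change along the interpolation is at most

$$C\sum_{e\ne f}|\gamma_{ef}|\exp\Big(-\frac{u_e^2+u_f^2}{2(1+\gamma)}\Big)\le C\sum_e \exp\Big(-\frac{u_e^2}{1+\gamma}\Big)=o\Big(\sum_e\Psi(u_e)\Big)=o(1),$$

because $\min_eu_e\to\infty$. For independent coordinates the probability is $\prod_e(1-q_e)$, where $q_e$ is the summand of (10). This tends to $e^{-t}$.

(ii) Let $\tilde\rho(\lambda)^2=\sum_e(\tilde t_e-\lambda)_+^2$, and take $\lambda$ within $2h$ of the stated range. We use Cramér's theorem up to the level $n^{1/7-1/2}$, and Bernstein's inequality beyond it. With (11), this gives

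$$\mathbb E\tilde\rho(\lambda)^2=(1+o(1))\int_0^\infty2v\,\nu(\lambda+v)\,\mathrm dv+O(p^2e^{-cn^{2/7}})\asymp h^2\nu(\lambda).$$

The variable $\tilde\rho(\lambda)$ is a $C$-Lipschitz function of $S$ for $\|\cdot\|_F$. By (5), its variance is at most $C/n=Ch^2\log p$. So $\tilde\rho(\lambda)^2\asymp h^2\nu(\lambda)$ outside an event of probability $Cp^{-1/4}\log p$.

We take a union bound over a grid of step $h$, which has $O(\log p)$ points. We conclude by monotonicity, (11), and $c\,\tilde\rho(\lambda+h)\le\rho(\lambda)\le C\tilde\rho(\lambda-h)$. ∎

Define $\lambda_1\asymp\varepsilon$ by $\nu(\lambda_1)=p^{1/4}$. By (11), $\nu(\lambda_1+c\varepsilon)\to\infty$ for small $c$. Therefore, w.h.p.,

$$\lambda_1+c\varepsilon\le\lambda_c\le C\varepsilon,\qquad\rho(\lambda_1)\le Chp^{1/8}=o(1).\tag{12}$$

**Below the noise level.** We compare the two paths through

$$\Delta=\hat\Theta-\bar\Theta,\qquad V=\bar W-\hat W=\bar W\Delta\hat W .$$

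**Proposition 4.** *For $\lambda\le\lambda_0$, entrywise,*

$$\Delta\odot V\le r\odot|\Delta|\qquad\text{and}\qquad r\le|V|.\tag{13}$$

*If $\rho$ or $\|\Delta\|_F$ is below a small constant, then $\langle\Delta,V\rangle\asymp\|\Delta\|_F^2\asymp\|V\|_F^2\asymp\rho^2$.*

*Proof.* We have $V=U-(\hat W-S)$ and $\|\hat W-S\|_\infty\le\lambda$, so $r\le|V|$. On $\mathcal S$, the entries of $U$ and $\hat W-S$ are subgradients of $\lambda|\cdot|$ at those of $\bar\Theta$ and $\hat\Theta$. Monotonicity of the subdifferential gives $\Delta_{ij}V_{ij}\le0$ there. Outside $\mathcal S$ we have $\Delta_{ij}=\hat\Theta_{ij}$, so $\Delta_{ij}V_{ij}=\Delta_{ij}U_{ij}-\lambda|\Delta_{ij}|$. This proves (13).

Summing over the entries,

$$\frac{c\|\Delta\|_F^2}{1+\|\Delta\|_F}\le\frac{\|\Delta\|_F^2}{\|\bar\Theta\|_{\rm op}\|\hat\Theta\|_{\rm op}}\le\langle\Delta,V\rangle\le\rho\,\|\Delta\|_F .$$

Under either smallness condition, $\|\Delta\|_F$ is therefore small and at most $C\rho$. Then $\hat W$ has spectrum in $[c,C]$, and $\rho\le\|V\|_F\le C\|\Delta\|_F$. ∎

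## 3 The outer problem

For each criterion we write $\bar{\mathcal L}(\lambda)=\mathcal C(\bar\Theta(\lambda))$. By (9), $\bar{\mathcal L}=\mathcal L$ on $[\lambda_c,\lambda_0]$. For symmetric $H$,

$$\mathcal C_{\rm rec}(\Theta^\star+H)-\mathcal C_{\rm rec}(\Theta^\star)=\ell(H)+\tfrac12\|HT\|_F^2,\qquad\ell(H)=\operatorname{tr}(H\Theta^\star\xi T).\tag{14}$$

The identity $\mathbb ET^2=\Sigma^2+(\Sigma^2+\Sigma\operatorname{tr}\Sigma)/m$ gives $\mathbb E\ell(H)=y\operatorname{tr}H+\langle\Sigma,H\rangle/m$. We set $\tilde\ell(H)=\ell(H)-y\operatorname{tr}H$. By (5), for deterministic $H$,

$$\mathbb E\,\tilde\ell(H)^2+\mathbb E\langle\xi,H\rangle^2+\mathbb E\langle\zeta,H\rangle^2\le C\|H\|_F^2/n.\tag{15}$$

On the event (4), the linear forms $\ell$, $\tilde\ell$ and $\langle\xi,\cdot\rangle$ have norm at most $C\sqrt p\,\eta$ with respect to $\|\cdot\|_F$.

**The hypergradient.** To first order, the hypergradient vanishes at $\lambda^\star$ for one criterion and at $0$ for the other.

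**Proposition 5.** *W.h.p., for all $\lambda\in[0,\lambda_0]$,*

$$|\bar{\mathcal L}_{\rm rec}'(\lambda)-a(\lambda-\lambda^\star)|\le Cp(\lambda+\varepsilon)(\lambda+\eta+p^{-1/2}),\tag{16}$$

$$|\bar{\mathcal L}_{\rm lik}'(\lambda)-b\lambda|\le Cp(\lambda+\varepsilon)(\lambda+\varepsilon+p^{-1/2}).\tag{17}$$

*Proof.* We have $\bar{\mathcal L}_{\rm rec}'=\ell(X')+\langle XT,X'T\rangle$ and $\bar{\mathcal L}_{\rm lik}'=\langle\xi-\zeta-\lambda\sigma,X'\rangle$. The matrices $X$ and $X'$ have $O(p)$ non-zero entries. Hence (4), (8) and $\varepsilon\le\eta$ give

$$\begin{aligned}\ell(X')&=y\operatorname{tr}J+\tilde\ell(J)+O\big(p\eta(\lambda+\varepsilon)\big),\\ \langle XT,X'T\rangle&=a\lambda-\langle(Q\zeta)\Sigma,J\Sigma\rangle+O\big(p(\lambda+\varepsilon)(\lambda+\eta)\big),\\ \bar{\mathcal L}_{\rm lik}'&=b\lambda+\langle\xi-\zeta,J\rangle+O\big(p(\lambda+\varepsilon)^2\big).\end{aligned}$$

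The three middle terms do not depend on $\lambda$, and have second moments $O(p/n)$ by (15). They are thus at most $\sqrt p\,\varepsilon$ in absolute value w.h.p. Finally, $y\operatorname{tr}J=-a\lambda^\star$ by (3). ∎

On $[\lambda_c,\lambda_0]$ we have $\varepsilon\le C\lambda$ by (12). We fix $\lambda_0$, and then $c_0$, small enough that on this interval

$$|\mathcal L_{\rm rec}'(\lambda)-a(\lambda-\lambda^\star)|\le a\lambda/2,\qquad\mathcal L_{\rm lik}'(\lambda)\ge b\lambda/2,\tag{18}$$

with one-sided derivatives at the endpoints. Since $|\lambda^\star|\le Cy$, we may also require $|\lambda^\star|\le\lambda_0$. The next proof decreases $c_0$ one last time.

**Large penalties.** Beyond $\lambda_0$ we do not know the support, but a rough bound is enough.

**Proposition 6.** *W.h.p., for both criteria, minimizers of $\mathcal L$ exist and all lie in $[0,\lambda_0)$.*

*Proof.* Let $\lambda\ge\lambda_0$ and $Y=\hat\Theta(\lambda)-\Theta^\star$. By (7),

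$$\lambda_0\langle\sigma,\Theta^\star+Y\rangle\le\lambda\|\hat\Theta\|_1=-\langle S,Y\rangle-\langle\zeta,\Theta^\star\rangle .$$

Here $\langle\sigma,\Theta^\star\rangle\ge cp$ and $|\langle\zeta,\Theta^\star\rangle|\le Cp\varepsilon$, while $\sigma$ and $S$ have bounded operator norms. So $\|Y\|_*\ge c\lambda_0p$, and hence $\|Y\|_F\ge c\lambda_0\sqrt p$. By (14),

$$\mathcal C_{\rm rec}(\hat\Theta)-\mathcal C_{\rm rec}(\Theta^\star)\ge c\|Y\|_F^2-C\sqrt p\,\eta\|Y\|_F .$$

Next, the function $\varphi(\mu)=\mu-\log(1+\mu)$ is at least $\mu^2/(2+2|\mu|)$. Let $\mu_k$ be the eigenvalues of $\Sigma^{1/2}Y\Sigma^{1/2}$, so that $\sum_k|\mu_k|\asymp\|Y\|_*$. By the Cauchy–Schwarz inequality,

$$\mathcal C_{\rm lik}(\hat\Theta)-\mathcal C_{\rm lik}(\Theta^\star)=\sum_k\varphi(\mu_k)+\langle\xi,Y\rangle\ge\frac{c\|Y\|_*^2}{p+\|Y\|_*}-C\eta\|Y\|_* .$$

For small $c_0$, both differences are at least $c\lambda_0^2p$. At $\lambda_c$ they are $O(p\varepsilon)=o(p)$ by (8). Existence follows from the continuity of $\mathcal L$. ∎

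**Small penalties.** For $\lambda\le\lambda_c$ we have the exact expansions

$$\mathcal L_{\rm rec}-\bar{\mathcal L}_{\rm rec}=\tilde\ell(\Delta)+\langle y\,\mathrm{Id}+XT^2,\Delta\rangle+\tfrac12\|\Delta T\|_F^2,\tag{19}$$

$$\mathcal L_{\rm lik}-\bar{\mathcal L}_{\rm lik}=\langle\xi,\Delta\rangle+\langle\Sigma-\bar W,\Delta\rangle+\operatorname{tr}\varphi(\bar W^{1/2}\Delta\bar W^{1/2}).\tag{20}$$

By (8), $\|XT^2\|_F+\|\Sigma-\bar W\|_F\le Cs$ on this range. The first term of each expansion is controlled by the independence of the two samples.

**Proposition 7.** *W.h.p., for all $\lambda\le\lambda_c$,*

$$|\tilde\ell(\Delta)|+|\langle\xi,\Delta\rangle|\le p^{1/4}n^{-1/2}\|\Delta\|_F+h^2,\tag{21}$$

*and for all $\lambda\in[\lambda_1,\lambda_c]$,*

$$|\mathcal L_{\rm rec}-\bar{\mathcal L}_{\rm rec}|\le Cp^{5/8}(\varepsilon+y)h,\qquad|\mathcal L_{\rm lik}-\bar{\mathcal L}_{\rm lik}|\le Cp^{5/8}\varepsilon h.\tag{22}$$

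*Proof.* Condition on the training sample. By (7), $\|\hat\Theta\|_{\rm op}\le Cp$, and $\Delta$ is $Cp^3$-Lipschitz in $\lambda$. Take $p^6$ equally spaced points in $[0,\lambda_c]$.

At each point, (15) and the moment inequality with $q=28$ show that each of the two terms in (21) exceeds $\frac12p^{1/4}n^{-1/2}\|\Delta\|_F$ with probability $O(p^{-7})$. Moving to the nearest grid point changes $\Delta$ by $O(\varepsilon p^{-3})$ in Frobenius norm. It therefore changes both sides of (21) by $O(\varepsilon^2p^{-2})=o(h^2)$. A union bound proves (21).

On $[\lambda_1,\lambda_c]$, Proposition 4 and (12) give $\|\Delta\|_F\le Chp^{1/8}$. Inserting this in (19), (20) and (21) gives (22). ∎

## 4 The reconstruction case

In this section $\mathcal L=\mathcal L_{\rm rec}$. Near the transition, $y\asymp\varepsilon$ and $\bar{\mathcal L}$ varies by about $s^2$ on $[0,\lambda_c]$. The Cauchy–Schwarz inequality in (19) only gives $\mathcal L\ge\bar{\mathcal L}-Cs^2$, which does not exclude a better minimizer with many false edges.

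The next proposition closes this gap. The matrix $y\,\mathrm{Id}+XT^2$ is concentrated on pairs that are close in the true graph, and we show that $\Delta$ puts little mass there.

**Proposition 8.** *Suppose that $y/\varepsilon$ is bounded, and let constants depend on the bound. For each fixed $\theta\in(0,1)$, w.h.p.,*

$$\mathcal L(\lambda)\ge\bar{\mathcal L}(\lambda)-C\theta s^2\qquad\text{for all }\lambda\le\lambda_c,$$

*where $C$ does not depend on $\theta$.*

*Proof.* The hypothesis gives $\eta\le C\sqrt{\log p/p}$, so $s\to0$. Put $B=y\,\mathrm{Id}+XT^2$, so that $\|B\|_F\le Cs$. By (21),

$$\tilde\ell(\Delta)+\tfrac14\|\Delta T\|_F^2\ge-C\sqrt p/n=-o(s^2).$$

The rest of (19) is $\langle B,\Delta\rangle+\frac14\|\Delta T\|_F^2$, which is non-negative unless $\|\Delta\|_F\le Cs$. We assume the latter, and show that $|\langle B,\Delta\rangle|\le C\theta s^2$.

Approximating $x\mapsto1/x$ uniformly on $[1/\kappa,\kappa^2]$ gives a polynomial $P$ in $\Theta^\star$, of degree at most $d=d(\kappa,\theta)\ge1$, with $\|\Sigma-P\|_{\rm op}\le\theta$. Let $\mathcal N_k$ be the set of pairs at distance at most $k$ in the true graph. Then $P$ is supported on $\mathcal N_d$.

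The shells $\mathcal N_{k+2d}\setminus\mathcal N_k$, for $k=2dj+1$ and $1\le j\le\lceil\theta^{-2}\rceil$, are disjoint. On one of them, $\Delta$ has Frobenius norm at most $\theta\|\Delta\|_F$. Fix the corresponding $k$, and let $D=\Delta_{\mathcal N_k}$.

The matrix $PDP$ is supported on $\mathcal N_{k+2d}$, and $\|KD-PDP\|_F\le C\theta\|D\|_F$. Splitting $\Delta$ into $D$, the shell and the remainder gives

$$\langle D,K\Delta\rangle\ge c\|D\|_F^2-C\theta s\|D\|_F .$$

Both $\bar W$ and $\hat W$ are within $Cs$ of $\Sigma$ in operator norm, so $\|V-K\Delta\|_F\le Cs^2=o(s)$. Summing the first inequality of (13) over $\mathcal N_k$ gives $\langle D,V\rangle\le\|r_{\mathcal N_k}\|_F\|D\|_F$. Hence

$$\|D\|_F\le C\theta s+C\|r_{\mathcal N_k}\|_F .$$

Now $r_e(\lambda)\le r_e(0)\le|Z_e|+C\varepsilon^2$. Since degrees are bounded, the largest set $\mathcal N_k$ under consideration has at most $C_\theta p$ elements. The sum of $Z_e^2$ over it has expectation at most $C_\theta p/n=o(s^2)$. So w.h.p. $\|r_{\mathcal N_k}\|_F\le\theta s$, simultaneously for all $\lambda$ and all these $k$. Thus $\|D\|_F\le C\theta s$.

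Finally, $B_0=y\,\mathrm{Id}+XP^2$ is supported on $\mathcal N_{2d+1}\subset\mathcal N_k$, and $\|B-B_0\|_F\le C(\theta+\eta)s$. Therefore

$$|\langle B,\Delta\rangle|\le\|B_0\|_F\|D\|_F+\|B-B_0\|_F\|\Delta\|_F\le C\theta s^2.\qquad∎$$

We can now prove the main result.

**Theorem 9.** *Under Assumption 1, let $p\to\infty$ with $p\le c_0n$, and suppose that $|\operatorname{tr}J|\ge p/\kappa$. Let $\hat\lambda$ be any minimizer of $\mathcal L_{\rm rec}$. With $\lambda^\star$ as in (3) and $\nu$ as in (10),*

$$\mathbb P\big(\operatorname{supp}\hat\Theta(\hat\lambda)=\mathcal S\big)=e^{-\nu(\lambda^\star)}+o(1).$$

*If $\operatorname{tr}J<0$, this probability tends to $0$ for $p\le c\sqrt{n\log n}$ and to $1$ for $p\ge C\sqrt{n\log n}$. If $\operatorname{tr}J>0$, it tends to $0$.*

*Proof.* By Proposition 6 and (9), w.h.p. the graph is recovered if $\hat\lambda\ge\lambda_c$, and there is a false edge otherwise. We have $|\lambda^\star|\asymp y$. Passing to subsequences leaves three cases.

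*Case 1: $y/\varepsilon$ is bounded.* Let $\delta=h/\log p$. Since $\eta=O(\sqrt{\log p/p})$, (16) and (22) give

$$\begin{aligned}\bar{\mathcal L}'(\lambda)&=a(\lambda-\lambda^\star)+o(p\delta)&&\text{on }[0,\lambda_c+2|\lambda^\star|],\\ \mathcal L(\lambda)&=\bar{\mathcal L}(\lambda)+o(p\delta^2)&&\text{on }[\lambda_1,\lambda_c].\end{aligned}\tag{23}$$

Suppose that $\lambda_c\le\lambda^\star-\delta$. Integrating the first line of (23) shows that, for $\lambda\le\lambda_c$,

$$\bar{\mathcal L}(\lambda)-\mathcal L(\lambda^\star)\ge\tfrac a4(\lambda^\star-\lambda)^2 .$$

On $[\lambda_1,\lambda_c]$, this margin is at least $cp\delta^2$, which exceeds the error in the second line of (23). On $[0,\lambda_1]$, it is at least $cs^2$ by (12), which exceeds the loss in Proposition 8 for small $\theta$. So $\mathcal L(\lambda)>\mathcal L(\lambda^\star)$ on $[0,\lambda_c]$, and $\hat\lambda>\lambda_c$.

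Suppose that $\lambda_c\ge\lambda^\star+\delta$. Then $\mathcal L$ is increasing on $[\lambda_c,\lambda_0]$, by (23) where $\lambda\le2\lambda^\star$ and by (18) elsewhere. Moreover, (23) gives

$$\mathcal L(\lambda_c)-\mathcal L(\lambda_c-\delta)\ge\tfrac a2\delta^2-o(p\delta^2)>0 .$$

So $\hat\lambda<\lambda_c$.

Up to $o(1)$, the probability of recovery thus lies between $\mathbb P(\lambda_c\le\lambda^\star-\delta)$ and $\mathbb P(\lambda_c\le\lambda^\star+\delta)$. Proposition 3(i) concludes this case.

*Case 2: $y/\varepsilon\to\infty$ and $\lambda^\star>0$.* Here $\nu(\lambda^\star)\to0$. By (18), $\mathcal L'\le-a\lambda^\star/4$ on $[\lambda_c,\lambda^\star/2]$. Hence

$$\mathcal L(\lambda^\star/2)\le\mathcal L(\lambda_c)-cpy^2 .$$

Let $\lambda\le\lambda_c$. By (16), $\bar{\mathcal L}(\lambda)\ge\mathcal L(\lambda_c)$. The convexity of $W\mapsto\operatorname{tr}W^{-1}$ gives

$$\operatorname{tr}\Delta\ge\langle\bar\Theta^2,V\rangle\ge-\|\bar\Theta^2\|_1\big(\|U\|_\infty+\lambda\big)\ge-Cp\varepsilon .$$

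By (21), the terms of (19) other than $y\operatorname{tr}\Delta$ sum to at least $-Cs^2$. Thus $\mathcal L(\lambda)\ge\mathcal L(\lambda_c)-Cpy\varepsilon>\mathcal L(\lambda^\star/2)$, and $\hat\lambda>\lambda_c$ w.h.p.

*Case 3: $y/\varepsilon\to\infty$ and $\lambda^\star<0$.* Here $\nu(\lambda^\star)\to\infty$. By (18), $\mathcal L$ is increasing on $[\lambda_c,\lambda_0]$. By (16), $\bar{\mathcal L}'\ge cpy$ on $[0,\lambda_c]$. Then (12) and (22) give

$$\mathcal L(\lambda_1)\le\mathcal L(\lambda_c)-cpy\varepsilon+Cp^{5/8}yh<\mathcal L(\lambda_c).$$

So $\hat\lambda<\lambda_c$ w.h.p. This proves the formula.

For the last assertions, $\nu(\lambda)\to\infty$ when $\lambda\le c\varepsilon$, and $\nu(\lambda)\to0$ when $\lambda\ge C\varepsilon$. If $\operatorname{tr}J<0$, then $\lambda^\star/\varepsilon\asymp p/\sqrt{n\log p}$. The latter is increasing in $p$, and is asymptotic to $\sqrt2\,\beta$ at $p=\beta\sqrt{n\log n}$. If $\operatorname{tr}J>0$, then $\lambda^\star<0$. ∎

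The restriction to $p=O(n)$ is needed, because the hidden penalty eventually removes every edge.

**Proposition 10.** *Under Assumption 1, if $p\ge Cn$ and $\log p=o(n)$, then w.h.p. every minimizer of $\mathcal L_{\rm rec}$ over $\lambda>0$ gives a diagonal estimate.*

*Proof.* W.h.p. $\|S\|_\infty\le2\kappa$, so $\hat\Theta(\lambda)$ is diagonal for $\lambda\ge2\kappa$. As $\lambda\to\infty$, $\mathcal L(\lambda)\to p/2$. A minimizer therefore satisfies $\|\hat\Theta T\|_F^2\le2\langle\hat\Theta,T\rangle$. Since $T$ has rank at most $m$, we also have $\langle\hat\Theta,T\rangle^2\le m\|\hat\Theta T\|_F^2$. Hence $\langle\hat\Theta,T\rangle\le2m$ at a minimizer.

For $\lambda\le2\kappa$, we have $\operatorname{tr}\hat W\le4\kappa p$. If $\lambda\le1/p$, then $\|\hat W-S\|_{\rm op}\le1$. On $[1/p,2\kappa]$, (7) gives $\|\hat\Theta\|_{\rm op}\le p^2$ and shows that $\hat W$ is $Cp^7$-Lipschitz. The path $\{\hat W(\lambda):\lambda\le2\kappa\}$ is thus covered by $Cp^7$ unit balls for $\|\cdot\|_{\rm op}$, centered at $S$ or on the path.

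For non-zero $W\succeq0$ independent of $T$, the ratio $\langle W,T\rangle/\langle W,\Sigma\rangle$ is a convex combination of $\chi^2_m/m$ variables. It lies in $[1/2,2]$ with probability at least $1-2e^{-cm}$. Applying this to the centers and to $\mathrm{Id}$, w.h.p. $\operatorname{tr}T\asymp p$ and $\langle\hat W,T\rangle\le Cp$ for all $\lambda\le2\kappa$. By the Cauchy–Schwarz inequality,

$$\langle\hat\Theta,T\rangle\ge\frac{(\operatorname{tr}T)^2}{\langle\hat W,T\rangle}\ge cp>2m$$

when $p/n$ is large enough. No such $\lambda$ is a minimizer. ∎

## 5 The likelihood case

In this section $\mathcal L=\mathcal L_{\rm lik}$. This criterion is affine in $T$, so it carries no hidden penalty.

**Theorem 11.** *Under Assumption 1, let $p\to\infty$ with $p\le c_0n$, and let $\hat\lambda$ be any minimizer of $\mathcal L_{\rm lik}$. W.h.p., $\hat\Theta(\hat\lambda)$ has a false edge. If moreover $p\log p=o(n)$, then w.h.p. it contains every true edge, and between $cp\log p$ and $Cp\log p$ false edges.*

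*Proof.* By (18), $\mathcal L$ is increasing on $[\lambda_c,\lambda_0]$. Integrating (17) gives

$$\bar{\mathcal L}(\lambda)=\bar{\mathcal L}(0)+\tfrac b2\lambda^2+o(p/n)\qquad\text{on }[0,\lambda_c].\tag{24}$$

With (12) and (22), this gives $\mathcal L(\lambda_1)<\mathcal L(\lambda_c)$. By Proposition 6, $\hat\lambda<\lambda_c$, which proves the first claim.

*Location of the minimizer.* Assume now that $p\log p=o(n)$, that is, $s\to0$. Define $\lambda_2\asymp\varepsilon$ by $\nu(\lambda_2)=p\log p$. Proposition 3(ii) gives $\rho(\lambda_2)^2\asymp p/n$.

At both $\lambda_2$ and $\hat\lambda$, we have $\|\Delta\|_F\le Cs$. At $\lambda_2$, this follows from Proposition 4. At $\hat\lambda$, the inequality $\mathcal L(\hat\lambda)\le\mathcal L(\lambda_c)$ together with (20), (21) and (24) gives

$$\frac{c\|\Delta\|_F^2}{1+\|\Delta\|_F}\le Cs\|\Delta\|_F+Cs^2,$$

which implies the bound.

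At these two points, $\hat\Theta$ therefore has signs $\sigma$ on $\mathcal S$. It contains every true edge, and $V_{\mathcal S}=0$. Hence $0=\langle X,V\rangle=\operatorname{tr}(\hat WX\bar W\Delta)$. Since $\Sigma-\bar W=\Sigma X\bar W$, the middle term of (20) satisfies

$$|\langle\Sigma-\bar W,\Delta\rangle|=|\operatorname{tr}((\Sigma-\hat W)X\bar W\Delta)|\le C\|\Sigma-\hat W\|_F\|X\|_{\rm op}\|\Delta\|_F\le C\varepsilon s^2=o(p/n).$$

The first term of (20) is $o(p/n)$ by (21). The last is of order $\rho^2$ by Proposition 4. With (24), the inequality $\mathcal L(\hat\lambda)\le\mathcal L(\lambda_2)$ becomes

$$\tfrac b2(\hat\lambda^2-\lambda_2^2)+c\rho(\hat\lambda)^2\le Cp/n .$$

Write $\hat\lambda=\lambda_2+uh$, and note that $b\lambda_2h\asymp p/n$. If $u\ge0$, we get $u\le C$.

If $u<0$, we get $\rho(\hat\lambda)^2\le C(1+|u|)p/n$, where $|u|\le C\log p$. Since $\rho$ is monotone, Proposition 3(ii) forces $\nu(\hat\lambda)\le p^{3/2}$. That proposition and (11) then give $\rho(\hat\lambda)^2\ge ce^{c|u|}p/n$, so again $|u|\le C$. In both cases, $\nu(\hat\lambda)\asymp p\log p$.

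*Number of false edges.* Let $\mathcal F$ be the support of $\hat\Theta(\hat\lambda)$ outside $\mathcal S$. For $e\in\mathcal F$, (6) gives $|U_e-V_e|=\hat\lambda$. The rate of decrease of $|U_e(\lambda)|-\lambda$ then yields $r_e(\hat\lambda-h)+|V_e(\hat\lambda)|\ge h/(2\kappa)$. By Propositions 3(ii) and 4,

$$\frac{h}{2\kappa}\sqrt{|\mathcal F|}\le\rho(\hat\lambda-h)+\|V\|_F\le Ch\sqrt{p\log p}.$$

Conversely, $r\odot|\Delta|$ is supported on $\mathcal F$, so (13) gives $\langle\Delta,V\rangle\le\|r_{\mathcal F}\|_F\|\Delta\|_F$. By Proposition 4, for any fixed $k>0$,

$$c\rho(\hat\lambda)\le\|r(\hat\lambda)_{\mathcal F}\|_F\le\rho(\hat\lambda+kh)+2kh\sqrt{|\mathcal F|}.$$

By Proposition 3(ii) and (11), $\rho(\hat\lambda+kh)\le Ce^{-ck}\rho(\hat\lambda)$. Taking for $k$ a large constant gives $|\mathcal F|\ge c\rho(\hat\lambda)^2/h^2\ge cp\log p$. ∎

Since there are $O(p)$ true edges, the proportion of selected edges that are false tends to one.

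## 6 Examples

We now make the threshold explicit in one model, and examine the sign of $\operatorname{tr}J$.

**An explicit transition.** Let $\Theta^\star$ be block diagonal, with copies of a fixed block that has no zero entry. Then $J=-\Theta^\star\sigma\Theta^\star$. For every non-edge $e=(i,j)$, we have $M_e=0$ and $\tau_e^2=\Sigma_{ii}\Sigma_{jj}$. The first three items of Assumption 1 hold.

Take $p/2$ independent pairs of variables, with unit variances and correlation $\omega\in(0,1)$. Then $\operatorname{tr}J=-p/(1-\omega)^2$ and $a=2p/(1-\omega)^2$, so $\lambda^\star=p/(2m)$. By Theorem 9, the probability of recovery is

$$\exp\Big(-p(p-2)\,\Psi\Big(\frac{p\sqrt n}{2m}\Big)\Big)+o(1),$$

whatever the value of $\omega$. The transition is sharp and occurs at $p\sim\frac mn\sqrt{8n\log n}$.

For instance, let $p\sim2\sqrt{n\log n}$. With the equal split used in [1], the graph is recovered with probability tending to zero. If half of the test points are discarded, it is recovered with probability tending to one.

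**The sign of the trace.** In general, $-J=\Theta^\star M\Theta^\star$, where $M=\sigma$ on $\mathcal S$ and $\|M\|_\infty\le1$. With $w_k=\sum_{i\ne k}|\Theta^\star_{ki}|$, this gives

$$-J_{kk}\ge(\Theta^\star_{kk})^2+2\Theta^\star_{kk}w_k-w_k^2 .$$

If $w_k\le2\Theta^\star_{kk}$ for all $k$, then $\operatorname{tr}J\le-p/\kappa^2$, and Theorem 9 applies after enlarging $\kappa$. This covers every diagonally dominant model that satisfies Assumption 1.

The other sign also occurs. Consider a block indexed by $\{0,\dots,100\}$ with

$$\Theta^\star_{00}=1,\qquad\Theta^\star_{0i}=0.04,\qquad\Theta^\star_{ii}=0.2,\qquad\Theta^\star_{ij}=-t$$

for distinct $i,j\ge1$. It is positive definite for small $t>0$. As $t\downarrow0$, its contribution to $\operatorname{tr}J=-\langle\sigma,(\Theta^\star)^2\rangle$ tends to $-(1.16+4.16+9.6-15.84)=0.92$. For copies of this block with small fixed $t$, neither criterion recovers the graph when $p\le c_0n$.

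## Conclusion

Two criteria that have the same minimizer for infinite test data can select very different graphs. The likelihood returns a graph made mostly of false edges. The finite-sample bias of the reconstruction error can lift the selected penalty above the noise level, and the Jacobian of the GLASSO determines when it does. The price is extra shrinkage, since by (18) the selected penalty is then of order $p/m$.

Our results are asymptotic, and concern bounded degrees and a scalar penalty. Growing degrees, the range $c_0n<p<Cn$, and the behavior of the reconstruction criterion with a matrix of hyperparameters remain open.
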